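# Computing Perfect Bayesian Equilibria of General-Sum Games with Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Perfect Bayesian equilibrium (PBE) is the standard solution concept for dynamic games with private information, but little is known about computing it efficiently outside the zero-sum case. We study finite-horizon general-sum games given by a graph of public states, whose game tree may be exponentially larger than the graph. Types either stay fixed while actions are observed, or evolve independently across players. We hold constant the number of players, the number of types, and the size of every stage other than one player's public move.

For these games we give a fully polynomial approximation scheme. It returns a fully mixed profile that is $\varepsilon$-optimal at every information set under its Bayesian beliefs. With fixed types, observed actions, and either two players or independence across players, it also matches the payoffs of every sequential equilibrium to within $\varepsilon$. It can therefore select an $\varepsilon$-equilibrium nearly as good as the best exact one.

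We prove two limits. Exact computation is PPAD-hard with two players, even if one has five types and the other has no private information. With three players and correlated types, approximate selection is PSPACE-hard.

## 1 Introduction

Game theory predicts the outcome of an interaction through solution concepts, of which the Nash equilibrium is the most familiar. In an extensive-form game (EFG), a Nash equilibrium may rest on threats that nobody would carry out. Refinements remove such threats by pairing strategies with beliefs and demanding optimal play at every information set. They differ in how beliefs are restricted after unexpected moves. Kreps and Wilson [18] defined sequential equilibrium through limits of fully mixed profiles. Fudenberg and Tirole [13] formalized PBE for multistage games with observed actions, and Bonanno [3] gave a general definition based on AGM belief revision.

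Konicki, Chakraborty, and Wellman [17] ask for a scalable way to compute Bonanno's PBE. They adapt counterfactual regret minimization and use the result to guide strategy exploration in empirical game-theoretic analysis. Their convergence theorem is stated for zero-sum games. The games that motivate them, such as alternating-offer bargaining, are general-sum, and there the evidence is experimental.

A guarantee for general-sum games needs some restriction, since even bimatrix games are PPAD-hard to solve [5]. Many models of bargaining and reputation suggest one: the interaction is long, but each player has only a few possible types. Without private information, a game of alternating moves yields to backward induction. With just a few types that method fails, because later play depends on beliefs, beliefs depend on earlier play, and earlier play depends on later play. We ask whether this circularity makes equilibrium computation intractable.

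### 1.1 Our Contributions

We propose an algorithm, PBE-DP, for the finite-state games of Section 2. In these games, either types are fixed and actions observed, or private information evolves independently across players. Fix the number of players, the number of types, and the size of stages other than one player's public move. The horizon, the number of public states, and the number of actions in a public move remain unrestricted.

- PBE-DP finds an $\varepsilon$-sequential equilibrium, and hence an $\varepsilon$-PBE, in time polynomial in the description of the game and $1/\varepsilon$ (Theorem 1).
- With fixed types and observed actions, and either two players or independence, it matches the payoffs of all sequential equilibria (Theorem 2). The main step is to compress arbitrarily small trembles to polynomially many bits while nearly preserving every belief.
- Exact equilibrium is PPAD-hard with five types on one side and one on the other (Theorem 3). Thus $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless PPAD is tractable.
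- Theorem 2 does not extend to three players with correlated types unless P = PSPACE (Theorem 4).

These are complexity results. The polynomials have large degree, and we report no experiments.

### 1.2 Further Related Work

On explicit two-player trees, refinements of sequential equilibrium can be computed in polynomial time in the zero-sum case and within PPAD in general [11, 19]. Two of our restrictions are needed by known hardness results. Large simultaneous stages preclude a fully polynomial scheme [5]. With unboundedly many correlated types, even constant accuracy is PPAD-hard [21].

Recursion on promised continuation values is due to Abreu, Pearce, and Stacchetti [1]. Cole and Kocherlakota [7] added beliefs to the recursion, and theirs is the closest antecedent of our algorithm. Passing rounded tables up a tree follows Kearns, Littman, and Singh [15]. Backward recursions on beliefs alone [20, 22] require stage fixed points that are not guaranteed to exist. We know of no earlier polynomial-time guarantee for the class studied here.

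Theorem 3 borrows averaging over sample points from Daskalakis, Goldberg, and Papadimitriou [8]. It borrows the evaluation of planar Brouwer instances with few registers from Deligkas, Fearnley, and Savani [9]. Theorem 4 exploits the fact that consistent beliefs compare products of trembles [16]. Hansen, Miltersen, and Sørensen [14] give related hardness results for verifying refinements.

## 2 Technical Preliminaries

A ***finite-state game*** consists of the following.

- Players $1,\dots,n$ have finite type sets $\Theta_i$. The initial profile is drawn from a prior $\pi$ on $\Theta=\prod_i\Theta_i$, which may have zeros. We write $k=|\Theta|$.
- An acyclic graph of ***public states*** has root $s_0$, and its longest path has $H\ge1$ edges.
- Each nonterminal state $s$ has action sets $A_{s,i}$, a set of signals, a kernel $P_s(a,\theta'\mid\theta,b)$, and rewards $r_s(\theta,b)\in\mathbb R^n_{\ge0}$.

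Each player knows its own type. At $s$, the players simultaneously choose an action profile $b$. Nature then draws a signal $a$ and a new type profile $\theta'$ from $P_s$. Everyone sees $a$, player $i$ sees $\theta'_i$, and play moves to the successor state $sa$. Players have perfect recall and do not observe rewards. A player's utility is the sum of its rewards, which is at most 1 on every play. Deleting zero-probability chance moves gives an ordinary EFG.

We assume that the game has at least one of two forms.

- It is ***static*** if types never change and each signal reveals the action profile. The prior and the signals may depend on $\theta$ arbitrarily.
- It is ***independent*** if $\pi$ is a product distribution and each kernel factors as $P_s(a,\theta'\mid\theta,b)=\prod_i f_{s,i}(a,\theta_i',\theta_i,b_i)$ with nonnegative $f_{s,i}$.

The first form covers multistage games with observed actions. The second permits hidden actions and changing types. For example, it covers two-player partially observable stochastic games in which one player sees everything.

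A state is a ***turn*** if only one player has a choice, the signal is that player's action, and types do not change. A turn may have any number of actions. Every other state has at most $m$ action profiles and $m$ signals, where $m\ge2$.

The input consists of explicit rational tables of total length $L$. Let $A$ be the largest size of an action set. Then $n,k,H,A\le L$, and every positive input probability is at least $2^{-L}$.

### 2.1 Perfect Bayesian Equilibrium

An ***assessment*** $(\sigma,\mu)$ consists of a behavior profile and a belief at each information set. It is ***$\varepsilon$-sequentially rational*** if, at every information set, no continuation strategy raises the mover's expected utility under $\mu$ by more than $\varepsilon$.

An assessment is ***KW-consistent*** if it is a limit of fully mixed profiles with their Bayesian beliefs. It is ***AGM-consistent*** if some total preorder ranks histories by plausibility as follows:

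- chance moves and actions of positive probability preserve plausibility;
- all other actions strictly reduce it;
- each belief has as its support the most plausible histories in its information set.

**Definition 1.** An ***$\varepsilon$-sequential equilibrium*** is an $\varepsilon$-sequentially rational, KW-consistent assessment. An ***$\varepsilon$-PBE*** is an $\varepsilon$-sequentially rational, AGM-consistent assessment that obeys Bayes' rule. We omit $\varepsilon$ when it is zero.

Versions of PBE differ in how far Bayes' rule applies off the path of play [3, 17]. This difference will not matter. A fully mixed profile with its Bayesian beliefs meets every version, with all histories equally plausible. In every version, an $\varepsilon$-PBE is an $\varepsilon$-Nash equilibrium.

## 3 Algorithm for Finding PBE

A ***public history*** $h$ is a sequence of signals. A profile is ***type-based*** if each player's behavior depends only on $h$ and its current type. In a static game every profile is type-based.

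For a fully mixed type-based $\sigma$, let $w_h(\theta)$ be the probability of reaching $h$ with current profile $\theta$. Let $v_h(\theta)\in[0,1]^n$ be the expected remaining reward there.

Consider a state $s$, a table $\tau_i(c\mid t)$ of action weights for each type $t$, and vectors $w$, $v$, and $(v^a)_a$. Put $\tau(b\mid\theta)=\prod_i\tau_i(b_i\mid\theta_i)$, and let $\tau_{-i}$ omit the $i$th factor. Define

$$M^a_\tau(\theta,\theta')=\sum_b\tau(b\mid\theta)P_s(a,\theta'\mid\theta,b),$$

$$q(\theta,b)=r_s(\theta,b)+\sum_{a,\theta'}P_s(a,\theta'\mid\theta,b)\,v^a(\theta').$$

Let $w(\cdot\mid t)$ be $w$ conditioned on $\theta_i=t$. For a type $t$ of positive weight, the ***gain*** from action $c$ is

$$g_i(t,c)=\sum_{\theta:\,\theta_i=t}w(\theta\mid t)\Big[\sum_{b:\,b_i=c}\tau_{-i}(b\mid\theta)\,q_i(\theta,b)-v_i(\theta)\Big].\tag{1}$$

The ***local regret*** of $\sigma$ is the largest gain at any public history, computed with $\tau=\sigma(\cdot\mid h)$, $w=w_h$, $v=v_h$, and $v^a=v_{ha}$.

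PBE-DP takes a rational accuracy $\varepsilon\in(0,1)$ and a probability floor $\eta$. Set

$$\alpha=\frac{\varepsilon}{200nH^2},\qquad\delta=\frac{\alpha}{n+3},\qquad R=(H+1)L+\lceil nH\ln(1/\eta)\rceil,$$

$$\Gamma=\{0\}\cup\{(1+\delta)^{-j}:0\le j\le\lceil2R/\delta\rceil\}.$$

A ***label*** is a pair $(w,v)$, where $w\in\Gamma^\Theta$ is nonzero and $v$ has $nk$ entries in $\delta\mathbb Z\cap[0,1]$. It summarizes the past by $w$ and promises a future by $v$. The grid for $w$ is multiplicative because a very unlikely type can become the most likely one after a surprising action. Write $x\approx_\beta y$ if $e^{-\beta}y\le x\le e^\beta y$ entrywise.

The algorithm builds a set $F(s)$ of labels for each state. A ***plan*** for $(w,v)$ at $s$ consists of:

- a table $\tau$ with entries in $\Gamma\setminus\{0\}$, equal to 1 for players without a choice;
- a label $(w^a,v^a)\in F(sa)$ for each signal with $wM^a_\tau\ne0$.

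The plan is ***$\beta$-valid*** if the following hold.

- **(C1)** $|\sum_c\tau_i(c\mid t)-1|\le\beta$ for all $i$ and $t$.
- **(C2)** $w^a\approx_\beta wM^a_\tau$ for each such signal.
- **(C3)** $\|v(\theta)-\sum_b\tau(b\mid\theta)q(\theta,b)\|_\infty\le\beta$ whenever $w(\theta)>0$.
- **(C4)** Every gain of a player with a choice is at most $\beta$.

The subroutine FindPlan succeeds whenever an $\alpha$-valid plan exists, and any plan it returns is $2\alpha$-valid (Appendix A.2).

```
Algorithm 1: PBE-DP(G, ε, η)
for each public state s, in reverse topological order:
    if s is terminal:
        F(s) ← all labels with v = 0
    else:
        F(s) ← all labels for which FindPlan succeeds
        store one plan for each label in F(s)
return the labels in F(s0) whose w is π rounded down to Γ
```

Each returned label defines a finite automaton that reads public signals. At each state, the players use the stored table $\tau$ with its rows normalized. On signal $a$, the automaton moves to the stored label $(w^a,v^a)$. Beliefs are the exact Bayesian beliefs of the resulting profile.

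## 4 Theoretical Results

Our first result concerns finding one equilibrium.

**Theorem 1.** *For every static or independent finite-state game, PBE-DP with $\eta=\delta/A$ returns a fully mixed $\varepsilon$-sequential equilibrium, which is also an $\varepsilon$-PBE, in time $(L/\varepsilon)^{O(nkm)}$.*

We divide the proof into five lemmas, proved in Appendix A. Each assumes a static or independent game.

**Lemma 1.** *A fully mixed type-based profile with local regret at most $\beta$ is, with its Bayesian beliefs, an $H\beta$-sequential equilibrium.*

**Lemma 2.** *PBE-DP runs in time $(LR/\varepsilon)^{O(nkm)}$.*

**Lemma 3.** *Every returned label $(w,v)$ defines a fully mixed $\varepsilon$-sequential equilibrium. Its payoffs are within $\varepsilon/10$ of $\sum_\theta\pi(\theta)v(\theta)$.*

**Lemma 4.** *Suppose a type-based profile has local regret at most $\delta$ and all action probabilities at least $\eta$. Then PBE-DP returns a label with $\sum_\theta\pi(\theta)v(\theta)$ within $\delta$ of that profile's payoffs.*

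**Lemma 5.** *Such a profile exists for $\eta=\delta/A$.*

Lemmas 4 and 5 show that the output is nonempty. Lemmas 2 and 3 then give Theorem 1.

Next we turn to selection among equilibria.

**Theorem 2.** *Let the game be static, and suppose it has two players or is also independent. In time $(L/\varepsilon)^{O(nk^2m)}$, PBE-DP with a suitable $\eta$ returns a list of $\varepsilon$-sequential equilibria with the following property. The payoff vector of every sequential equilibrium is within $\varepsilon$, in each coordinate, of the payoff vector of a member of the list.*

The obstacle is that the trembles supporting a given equilibrium may be arbitrarily small. Raising them all to a common floor would change beliefs. We instead view the negative log-probabilities of a player's types as tokens on a line, and shorten the long gaps between them.

A gap must retain room for tokens that enter it later. Repeated bisection seems to require exponential room. However, tokens move in only one direction, and this makes polynomial room sufficient. The proof adapts the Ehrenfeucht–Fraïssé argument for linear orders [10].

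**Lemma 6.** *Let $B>0$. Suppose $\kappa$ tokens start at 0, and each of at most $M$ moves shifts one token right by some $d\ge0$. Give each token a shadow, also starting at 0. Without knowing later moves, one can answer each move by shifting the corresponding shadow by some $d'\ge0$ so that:*

*(a) $\min(d,B)=\min(d',B)$;*

*(b) any two tokens are always in the same order as their shadows, and the two distances are equal or both at least $B$;*

*(c) no shadow passes $BM^\kappa$.*

**Lemma 7.** *Under the hypotheses of Theorem 2, every sequential equilibrium has payoffs within $\delta$ of those of a profile with local regret at most $\delta$ and all action probabilities at least $\eta$. Here $\eta$ is a common floor with*

$$\ln(1/\eta)=O\big((HL+\ln(1/\delta))(kH)^k\big).$$

Theorem 2 follows by using this $\eta$ in Lemmas 2–4. The total payoff error is at most $2\delta+\varepsilon/10$. In particular, fix any weighted average of the players' payoffs. Choosing the best returned label gives an $\varepsilon$-PBE whose value is at least that of the best sequential equilibrium minus $\varepsilon$.

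Our last two results show where these guarantees end. Their proofs are in Appendices B and C.

**Theorem 3.** *Finding a Nash equilibrium, and hence a PBE or a sequential equilibrium, is PPAD-hard for static two-player games in which player 1 has five types and player 2 has one. This holds when the players move one at a time and the public graph is a tree of bounded degree. It also holds for $\varepsilon$-equilibria with $\varepsilon=2^{-\mathrm{poly}(L)}$.*

These games have polynomial-size trees, so the exact problem is also in PPAD [11].

**Theorem 4.** *For static three-player games with $k=78$ and $m=10$, and for some $\varepsilon=1/\mathrm{poly}(L)$, it is PSPACE-hard to distinguish the following cases:*

- *some sequential equilibrium gives player 3 at least $0.88$;*
- *every $\varepsilon$-sequential equilibrium gives player 3 at most $0.8$.*

Theorem 1 still finds an $\varepsilon$-equilibrium of these games in polynomial time. The hardness lies in choosing among equilibria.

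## 5 Application to Bargaining and Strategy Exploration

The game Bargain of [17] is static and has two players. A type consists of a valuation and an outside offer, and a disclosure is a public signal that depends on the type. The public state records the round, the position within it, and the standing offer. The tree grows exponentially with the number of rounds, while the graph grows linearly.

For a fixed number of types, Theorem 2 therefore selects an approximate equilibrium in time polynomial in the numbers of rounds and offers. Likewise, for empirical games in our class, PBE-DP is a meta-strategy solver with a worst-case guarantee.

Many types can be handled when similar types have similar payoffs.

**Corollary 1.** *Fix $n$, $m$, $d$, and $\varepsilon$. Consider static games with a product prior, signal probabilities that do not depend on types, and finite type sets in $[0,1]^d$. Suppose the remaining reward along every public path is 1-Lipschitz in $\theta$ in the maximum norm. Then an $\varepsilon$-sequential equilibrium can be computed in polynomial time, for any number of types.*

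*Proof.* Partition $[0,1]^d$ into cubes of side at most $\varepsilon/4$, and merge each player's types in a cube into one representative. Apply Theorem 1 with accuracy $\varepsilon/2$, and let each type play as its representative. At every history, beliefs about the other players' cubes are the same as in the merged game. The expected utility of every continuation strategy therefore changes by at most $\varepsilon/4$. ∎

## 6 Discussion

For the games studied here, a bounded amount of private information permits polynomial-time approximation of PBE, even when the tree is exponentially large. It already suffices to make exact computation PPAD-hard. For static games with correlated types, approximate selection is tractable with two players and PSPACE-hard with three.

The equilibria we return are approximate in their incentives and need not lie near exact equilibria. The benchmark in Theorem 2 is the set of sequential equilibria, which can be smaller than the set of Bonanno's PBE. We leave open exact computation with two to four types, selection when types evolve, and whether adaptive grids can make PBE-DP practical.

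# TECHNICAL APPENDICES

## A Omitted proofs

### A.1 Proof of Lemma 1

Let player $i$ deviate from some information set onward, possibly using its entire private history. Consider any information set it then reaches, with public history $h$ and current type $t$. We claim that the current profile has conditional law $w_h(\cdot\mid t)$.

In a static game, the information set is determined by $(h,t)$, and $i$'s own action probabilities cancel in Bayes' rule. In an independent game, the probability of a complete history has one factor per player. That factor depends only on $h$ and the player's private history. Given $h$, the other players' types are therefore independent of $i$'s private history and unaffected by the deviation. This proves the claim.

By telescoping, the benefit of the deviation is the expected sum, over at most $H$ stages, of

$$r_{s,i}(\theta,b)+v_{ha,i}(\theta')-v_{h,i}(\theta).$$

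Conditional on $i$'s information and action, each term has expectation equal to a gain (1). The benefit is thus at most $H\beta$. Consistency holds because the profile is fully mixed. ∎

### A.2 Proof of Lemma 2

There are $|\Gamma|^k(1/\delta+1)^{nk}$ labels at most, and all grid numbers have $\mathrm{poly}(R/\delta)$ bits. At a state that is not a turn, FindPlan enumerates the at most $nkm$ entries of $\tau$ and the at most $m$ child labels. It checks the conditions to within tolerance between $\alpha$ and $2\alpha$.

At a turn of player $i$, an *option* for action $c$ consists of a column $\tau_i(c\mid\cdot)$ and a child label. Conditions (C2) and (C4) can be checked separately for each option. Conditions (C1) and (C3) constrain a sum over actions of vectors with at most $(n+1)k$ coordinates, each in $[0,2]$.

Round every summand down to a multiple of $\alpha/(2A)$. Scan the actions in order, keeping the attainable rounded partial sums and one witness for each. There are at most $(4A^2/\alpha+1)^{(n+1)k}$ such sums. Accept if a final sum is within $3\alpha/2$ of its target in every coordinate.

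Rounding changes the total by at most $\alpha/2$. Hence the procedure succeeds if an $\alpha$-valid plan exists, and returns only $2\alpha$-valid plans. All these counts are $(LR/\varepsilon)^{O(nkm)}$. ∎

### A.3 Proof of Lemma 3

Let $\sigma$ be the automaton's profile, and let $(w,v)$ and $\tau$ be the label and table at history $h$. By (C1), $\sigma(b\mid h,\theta)\approx_{4n\alpha}\tau(b\mid\theta)$. Hence

$$\sum_b|\sigma(b\mid h,\theta)-\tau(b\mid\theta)|\le8n\alpha.$$

The same bounds hold with one player omitted.

Nonnegative linear maps preserve $\approx_\beta$. So (C2) and forward induction give $w_h\approx_{7nH\alpha}w$. In particular the supports agree, and every possible signal has a stored child. The conditional distributions $w_h(\cdot\mid t)$ and $w(\cdot\mid t)$ differ by at most $28nH\alpha$ in $\ell_1$.

The quantities $q$ computed from labels lie in $[0,2]$. Therefore (C3) holds for $\sigma$ with error at most $2\alpha+16n\alpha\le18n\alpha$. Backward induction gives $\|v_h(\theta)-v(\theta)\|_\infty\le18nH\alpha$ on the support. This proves the claim about payoffs.

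The bracket in (1) changes by at most $16n\alpha+36nH\alpha$ when label quantities are replaced by true ones, and the true bracket lies in $[-1,1]$. Each true gain is consequently at most

$$2\alpha+16n\alpha+36nH\alpha+28nH\alpha\le82nH\alpha.$$

Players without a choice have gain zero. Since $82nH^2\alpha\le\varepsilon$, Lemma 1 finishes the proof. ∎

### A.4 Proof of Lemma 4

Every positive $w_h(\theta)$ is at least $2^{-L(H+1)}\eta^{nH}\ge e^{-R}$. Round $w_h$ and the action probabilities down to $\Gamma$, losing at most a factor $1+\delta$ in each entry. Round $v_h$ down to multiples of $\delta$.

The rounded quantities satisfy (C1) with error $\delta$, and (C2) and (C3) with error $(n+1)\delta$. In (1), the bracket increases by at most $\delta$, and the conditional distribution moves by at most $\delta$ in $\ell_1$. So (C4) holds with error $3\delta$.

All these errors are at most $\alpha$. By backward induction over histories, the rounded label of every possible history ending at $s$ belongs to $F(s)$. The label of the empty history is returned. ∎

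### A.5 Proof of Lemma 5

Give each possible triple $(h,i,t)$ an agent, restricted to distributions with all entries at least $\eta$. Gains are continuous on this compact convex set of profiles. Kakutani's theorem gives a profile in which each agent maximizes its expected gain within its restricted set.

Such an agent puts probability $\eta$ on every action whose gain is not maximal. Its gains average to zero under its own distribution, and any two differ by at most 1. Its largest gain is therefore at most $A\eta=\delta$. ∎

### A.6 Proof of Lemma 6

For $x,y\ge0$, write $x\equiv_Ty$ if $\min(x,T)=\min(y,T)$. This relation is preserved by addition and by lowering $T$. It also allows splitting:

> If $x_1+x_2\equiv_{T_1+T_2}y$, then $y=y_1+y_2$ for some $y_1\equiv_{T_1}x_1$ and $y_2\equiv_{T_2}x_2$.

If $y=x_1+x_2$, copy the split. Otherwise both totals are at least $T_1+T_2$. In that case take $y_1=x_1$ if $x_1<T_1$, take $y_2=x_2$ if $x_2<T_2$, and take $y_1=T_1$ if neither holds.

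Put $T_{u,j}=B(u+1)^j$ for $u,j\ge0$. These numbers are at least $B$ and nondecreasing in both indices. For $u,j\ge1$,

$$T_{u,j}\ge T_{u-1,j-1}+T_{u-1,j}.$$

We maintain the following invariant when $u$ moves remain. Tokens and shadows can be listed in a common nondecreasing order. For $1\le j<\kappa$, their $j$th consecutive gaps are related by $\equiv_{T_{u,j}}$. This holds initially, when all gaps are zero.

Suppose the $i$th token lands in gap $j\ge i$, where gap $\kappa$ means the region beyond the last token.

- If $j<\kappa$, the landing point splits that gap into $x_1+x_2$. Split the shadow gap with thresholds $T_{u-1,j-1}$ and $T_{u-1,j}$, and put the shadow at the splitting point.
- If $j=\kappa$, let $x_1$ be the distance beyond the old last position. Put the shadow $\min(x_1,T_{u-1,\kappa-1})$ beyond the last shadow.

Now remove the old position of the moved token. This merges two neighboring gaps, or deletes the first gap. The piece $x_1$, if it survives, belongs to new gap $j-1$. The piece $x_2$ is new gap $j$. No other old gap moves to a higher index. Additivity and monotonicity restore the invariant.

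Each displacement, and each distance between tokens, is a sum of pieces related to their shadow pieces by $\equiv_B$. This proves (a) and (b). One move advances the rightmost shadow by at most $BM^{\kappa-1}$, which proves (c). ∎

### A.7 Proof of Lemma 7

By KW-consistency and continuity, some fully mixed $\sigma$ has local regret at most $\delta/2$ and payoffs within $\delta/2$ of the given equilibrium. Let types that are impossible at a history mix uniformly there.

Let $\ell_{h,j}(t)$ be minus the logarithm of the product of type $t$'s own action probabilities along $h$, for player $j$. Since the game is static,

$$w_h(\theta)=c_h(\theta)\prod_je^{-\ell_{h,j}(\theta_j)}.$$

Here $c_h(\theta)$ does not depend on $\sigma$, and is either zero or at least $p=2^{-L(H+1)}$.

Apply Lemma 6 to each player along each public history, with $M=kH$ and with $B$ chosen below. When player $j$ takes action $c$, move its tokens one at a time, shifting token $t$ by $d=-\ln\sigma_j(c\mid h,t)$. The response $d'$ depends only on $h$, $c$, and $t$. We may therefore define $\tau_j(c\mid h,t)=e^{-d'}$.

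By (a), $\tau$ and $\sigma$ differ entrywise by at most $e^{-B}$. Normalize the rows of $\tau$ to obtain $\sigma'$. By (c), all probabilities in $\sigma'$ are at least $\frac12e^{-B(kH)^k}$. All continuation values, and all brackets in (1), change by $O(nHAe^{-B})$.

It remains to compare beliefs. Under $\sigma'$, each type's product of action probabilities is $\approx_{2HAe^{-B}}e^{-\ell'}$, where $\ell'$ is its shadow position.

With two players, a type's belief about the opponent has the form $C(t)e^{-\ell(t)}$, normalized, with each $C(t)\in\{0\}\cup[p,1]$. In an independent game, it is a product of distributions of this form. Choose $t_0$ minimizing $\ell$ among types with $C(t)>0$.

By (b), types within distance less than $B$ of $t_0$ have the same relative weights under $\ell$ and $\ell'$. All other types together have relative weight at most $ke^{-B}/p$ under both. Thus every gain changes by $O(nHkAe^{-B}/p)$.

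Taking $B=O(HL+\ln(1/\delta))$ makes the changes in gains and payoffs at most $\delta/2$. ∎

## B Proof of Theorem 3

We reduce from the following PPAD-complete problem [4, 5]. Let $K=2^N-1$. A Boolean circuit colors the points $p\in\{0,\dots,K\}^2$ with colors $0,1,2$. Points with $p_2=0$ have color 2, points with $p_1=0<p_2$ have color 1, and all other boundary points have color 0. The task is to find a unit square whose corners include all three colors.

For $x\in[0,1]^2$ and $l=0,\dots,6$, define the sample

$$\xi^l=Kx+(l/7)(1,1),\qquad p^l=\lfloor\xi^l\rfloor.$$

All $p^l$ are corners of one unit square. Call a sample *good* if both coordinates of $\xi^l$ have fractional part at most $6/7$. At most two samples are not good.

### B.1 A program with one register

For each $l$ we construct a program of instructions $z\leftarrow\varphi(z,x)$, starting from $z=0$. Each $\varphi$ is a maximum of four minima of at most three affine functions, with repetitions allowed. On a good sample, the program ends with $z$ equal to the color of $p^l$.

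Let $\operatorname{clip}$ denote truncation to $[0,1]$. For $j=N-1,\dots,0$, execute

$$z\leftarrow z+2^j\operatorname{clip}\big(14(\xi^l_1-z-2^j)+2\big).$$

On a good sample this yields $z=p^l_1$. Divide $z$ by $2^{N+4}$, so that $z<1/16$, and repeat the loop with $\xi^l_2$. The small offset does not affect any clipped value. Multiply by $2^{N+4}$ to obtain an integer whose binary digits contain $p^l$.

Regard this integer as a string of $W\ge2N+4$ bits, with room for all wires of the circuit. Consider rotating the string left by one place, or applying any map to its two leading bits. Either operation is affine on each of the four integer intervals $[a_j,b_j]$ determined by the leading bits. If $\psi_j$ is the affine map there, the operation agrees on $W$-bit integers with

$$\max_j\min\{\psi_j(z),\ \psi_j(z)+2^{W+3}(z-a_j),\ \psi_j(z)+2^{W+3}(b_j-z)\}.$$

These operations can move, copy, clear, and NAND bits. Polynomially many of them therefore evaluate the circuit and leave its output in $z$.

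The seven programs have a common length $D$. On good samples, $0\le z\le2^W-1$ throughout.

### B.2 The game

Player 1 has five equally likely types $o,f_1,f_2,r_0,r_1$. Each of its moves is a public choice between *exit*, which ends the game, and *continue*. Exit pays 0 to a type *entitled* to exit there and $-2$ to any other type. All other payoffs of player 1 lie in $[-1,1]$. Unspecified payoffs are zero. A positive affine rescaling puts all utilities in $[0,1]$.

At the root, $f_1$ and $f_2$ are entitled to exit. Nature then publicly chooses $l$ uniformly. At each step $t=1,\dots,D$, type $r=r_{t\bmod2}$ is entitled to exit. If player 1 continues, a fair public coin leads either to test $t$ or onward.

Let $w(\theta)$ be the product of type $\theta$'s continuation probabilities so far. In any Nash equilibrium, no unentitled exit is used on the path. Hence $w(o)=1$, and $w(f_i)=x_i$ is $f_i$'s probability of continuing at the root. Player 2 will move at most once on each play. All its information sets are reached, so it best responds to beliefs proportional to $w$.

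Put $\gamma_t=2^{-Wt}$, and let $r'$ be the other register type at step $t$. Substitute $w(r')/\gamma_{t-1}-w(o)$ for $z$, substitute $w(f_i)$ for $x_i$, and multiply constants by $w(o)$. This turns an affine function of $(z,x)$ into a linear form in $w$. Using its coefficients as player 2's payoffs against the five types makes an action's expected payoff proportional to that form.

*Test $t$.* Nature publicly chooses one of the four minima in instruction $t$, uniformly. Player 2 chooses *low*, with form 0, or an action *high*$_\psi$, with form $w(r)-\gamma_t(1+\psi)$. There is one high action for each affine function $\psi$ in the minimum. Type $r$ receives $7\cdot8^{-t}$ after low and $-8^{-t}$ after high. The game then ends.

*Final move.* After step $D$, player 2 names a color $c$. Its form is $2cz-c^2$, where $z$ is decoded from the last register written. Type $f_i$ receives 1 if $c=i$, receives $-1$ if $c=0$, and otherwise receives 0.

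### B.3 Analysis

Fix a Nash equilibrium and a good sample, and let $z_t$ be the program's value after step $t$. We show by induction that after the choice at step $t$,

$$w(r)=\gamma_t(1+z_t).\tag{2}$$

Before that choice, $w(r)\ge\gamma_{t-1}\ge\gamma_t(1+z_t)$. Apart from unentitled exits, all payoffs of $r$ after step $t$ have absolute value less than $8^{-t}$.

Suppose the left side of (2) is smaller. In at least one of the four minima, low is uniquely optimal. The test then pays $r$ at least $\frac{7-3}{4}8^{-t}$ in expectation. So $r$ continues with certainty, and its weight is at least the right side of (2), a contradiction.

Suppose the left side is larger. In every minimum, some high action beats low, so the test pays $-8^{-t}$. Then $r$ exits with certainty and $w(r)=0$, again a contradiction.

This proves (2). On each good sample, player 2 therefore names the correct color.

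Let $\lambda_c$ be the probability of naming $c$ at the final move, averaged over the seven samples. If $\lambda_c\ge1/3>2/7$, then $c$ is the color of a good sample. At the root, continuing pays type $f_i$ exactly $2^{-D}(\lambda_i-\lambda_0)$.

Suppose $\lambda_i$ is maximal and exceeds $\lambda_0$, for some $i\in\{1,2\}$. Then $x_i=1$, and all samples have $p_i=K$. Color $i$ does not occur there, so this is impossible. Hence $\lambda_0$ is maximal.

If $\lambda_0>\lambda_i$ for some $i$, then $x_i=0$ and all samples have $p_i=0$. Color 0 does not occur there, so this is also impossible. Thus all three $\lambda_c$ equal $1/3$, and the samples identify a trichromatic square.

Finally, we recall the standard rounding argument for approximate equilibria. An $\varepsilon$-Nash equilibrium satisfies the linear constraints of the sequence-form complementarity problem [2], with each complementary product at most $\varepsilon$. Select the smaller variable in each pair, and minimize the sum of the selected variables by linear programming. The optimum is at most $\mathrm{poly}(L)\sqrt\varepsilon$, whereas a positive optimum is at least $2^{-\mathrm{poly}(L)}$. For sufficiently small $\varepsilon=2^{-\mathrm{poly}(L)}$, the optimum is zero and gives an exact equilibrium. ∎

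## C Proof of Theorem 4

We reduce from the PSPACE-complete *subset-sum game* [6, 12]. A universal and an existential player alternately choose one number from each of a sequence of pairs of natural numbers, written in binary. The question is whether the existential player can force the sum to equal a given target.

### C.1 A program tolerant of errors

Use registers $z_1,\dots,z_4$, initially $(100,0,0,0)$, and put $z_0=0$. An instruction has the form $z_i\leftarrow z_j+z_l$ with $i\ge1$ and $j\ne i$.

The main program first clears $z_3$. For each chosen number, it builds that multiple of $z_1$ in $z_2$ by clearing, doubling, and adding, with $z_4$ as scratch space. It then adds $z_2$ to $z_3$. Finally it builds the target multiple of $z_1$ in $z_2$.

The program is an acyclic graph that branches at each choice and then merges. Pad it with instructions $z_1\leftarrow z_0+z_1$ so that every path has length $D$. Arrange that universal choices occur at odd steps and existential choices at even steps.

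Precede the main program by $2D$ repetitions of $z_4\leftarrow z_0+z_1$; $z_1\leftarrow z_4+z_1$. Follow it by one step that checks $z_2=z_3$. There are $E=5D+1$ steps in total.

Suppose each instruction may err by 8 in the written register and by 4 in every other register. Each initial repetition takes $z_1$ to at least $2z_1-20\ge1.5z_1$. The main program thus starts with $z_1=U\ge2^{D+5}$.

Relative to an exact run from that point, the maximum error satisfies $e_t\le2e_{t-1}+8$, and ends below $8\cdot2^D$. If the final check holds within 4, then

$$|\text{sum}-\text{target}|\cdot U\le16\cdot2^D+4<U.$$

So the sum equals the target even in the presence of these errors.

### C.2 The game

Player 1 has types $0,\dots,4$ and eight *probes*. Player 2 has types $0,\dots,4$ and $*$. Player 3 has one type.

Each of the eight profiles (probe, $*$) has prior probability $1/9$. The remaining $1/9$ is distributed over the *register profiles* $(i,j)\in\{0,\dots,4\}^2$, in proportion to $2^{100}$ if $j=1$ and to 1 otherwise.

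Player 1 moves at odd steps and player 2 at even steps. The mover either *quits*, ending the game, or continues along one of the available program edges.

At a public history along the program, let $y(i,j)$ be the base-2 logarithm of the joint probability of that history and register profile $(i,j)$. Define the players' registers by

$$z^1_i=y(0,0)-y(i,0),\qquad z^2_j=y(0,j)-y(0,0).$$

The players randomize independently, so $y(i,j)=y(0,0)-z^1_i+z^2_j$. Consequently, $z^1_i-z^1_{i'}=z^2_j-z^2_{j'}$ says that profiles $(i,j)$ and $(i',j')$ are equally likely.

An instruction $z_i\leftarrow z_j+z_l$ is expressed by four such equations between the mover's new registers $z'$ and the other player's registers $z$:

$$z'_i-z'_j=z_l-z_0,\qquad z'_a-z'_0=z_a-z_0\quad(a\ne0,i).$$

The final check, on the other player's registers, also says that two profiles are equally likely. Repeat it four times. Assign probes 1–4 to the four equations at odd steps, and probes 5–8 at even steps.

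After each continuing move, Nature lets the program proceed with probability $1-1/E$, regardless of types. Otherwise it publicly and uniformly selects one of the four equations and one of its two register profiles. If the true profile is that profile or the assigned probe's profile, a *test* takes place. If not, the game ends.

In a test, player 3 may *accept*, earning $2/300$. It may instead guess which of the two profiles is true, earning $3/300$ if correct and 0 otherwise. The game then ends. The remaining payoffs are as follows.

- A probe receives 1 if a test ends without acceptance. Player 1 otherwise receives 0.
- Player 2 receives 0 if type $*$ quits, and otherwise receives 1.
- Outside tests, player 3 receives 1 if a probe quits at step 1, and otherwise receives 0.

The game is static, with $k=13\cdot6=78$ and at most ten signals at any state.

### C.3 If the existential player wins

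Let player 2 continue only along the choices of a winning strategy, with type $*$ never quitting. Choose a large number $\Lambda$.

After step $t$, let the product of the continuation probabilities of the mover's type 0 be $2^{-t\Lambda}$. Choose the products for its other register types to encode the exact program values. At each move of player 1, choose each probe's product so that its profile will be exactly as likely as the two profiles in its next equation. At universal choices, do this on both branches.

For large $\Lambda$, all the required continuation probabilities, other than those of type $*$, are positive and as small as we wish. Every test on the path has posterior $1/2$, so accepting is optimal. Let player 3 accept there.

After a branch that player 2 does not use, take the beliefs generated by equal trembles of all its types. Play any sequential equilibrium of the continuation game with that prior. Combining these trembles with those supporting the continuation equilibria shows KW-consistency.

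On the path, player 1 receives 0 whatever it does, and player 2 receives its maximum payoff. We therefore have a sequential equilibrium. Player 3's payoff is at least $0.88$ for large $\Lambda$, since the probes have total probability $8/9$ and almost always quit at step 1.

### C.4 If the universal player wins

Set $\varepsilon=10^{-6}/E$. An $\varepsilon$-sequential equilibrium is a limit of fully mixed profiles that are $2\varepsilon$-sequentially rational. It suffices to bound player 3's payoff in such a profile.

Type $*$ quits with probability at most $2\varepsilon$ at each move. If the odds in a test exceed $4:1$ in either direction, acceptance loses more than $1/750$. Such a test is accepted with probability at most $1/2$; call it *failing*.

If neither test of an equation fails, its two register profiles have probabilities within a factor 16. The equation then holds within 4. By Appendix C.1, every complete program path with the wrong sum has a failing test.

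Let each probe consider never quitting and following the same winning universal strategy. Conditional on Nature always proceeding, type $*$ completes a path with probability at least $1-2\varepsilon E\ge1/2$. Along a given path, Nature selects any specified test with probability at least

$$\frac{(1-1/E)^E}{8E}\ge\frac1{32E}.$$

The eight probes' payoffs from this deviation therefore sum to at least $\frac12\cdot\frac1{32E}\cdot\frac12$. Some probe can obtain at least $\gamma=1/(1024E)$.

By sequential rationality at that probe's later moves, continuing at step 1 and then following the profile yields at least $\gamma-2\varepsilon$. It thus quits at step 1 with probability at most $2\varepsilon/(\gamma-2\varepsilon)<1/100$.

Tests pay player 3 at most $1/100$. Its total payoff is consequently at most

$$\frac79+\frac1{900}+\frac1{100}<0.8.\qquad∎$$
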